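# Pairwise differences for censored dyadic models with unknown error distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilateral flows are often zero. We study the dyadic regression with sender and receiver fixed effects when the outcome is censored at zero and the error distribution is unknown. We first show that the effects cannot be differenced out exactly on a network of any size: in a censored regression with i.i.d. errors, a distribution-free moment condition exists if and only if two observations carry identical fixed effects. We then construct a determinant U-statistic that removes the effects approximately, to any polynomial order. Suppose that agents are randomly sampled, covariates are bounded, dyads are conditionally independent, flows are positive with probability at most $\rho_N=N^{-\kappa}$, and a rank condition holds at that order. For every $\kappa<1$, a determinant of sufficiently high order gives an estimator with the optimal rate $N\sqrt{\rho_N}$. It is asymptotically normal and correctly centered when its variance is nondegenerate. The effects need not be consistently estimable. The errors need no moments or density, and they may be reciprocal and have receiver-specific distributions. In this class the exponent is sharp: examples with receiver-specific error scales show that the rate is unattainable at $\kappa=1$, and that no estimator is consistent throughout the class when $\kappa>1$.

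## 1. Introduction

Many dyadic outcomes are bounded below at zero, and the bound often binds. About half of the country pairs in Helpman, Melitz and Rubinstein (2008) do not trade. A censored regression is a natural model for such data (Eaton and Tamura, 1994), and gravity theory calls for an unrestricted effect for each exporter and each importer.

Szini (2023) treats the model without censoring. A double difference over two senders and two receivers removes both sets of effects, whatever the error distribution. The estimator is governed by a degenerate U-statistic, and two Hájek projections lead to two variance estimators. Her analysis is meant as a template for nonlinear models. Exact differences are indeed available in the logit model (Charbonneau, 2017; Graham, 2017; Jochmans, 2018; Szini, 2026) and in multiplicative models (Jochmans, 2017).

For censored outcomes, Honoré (1992) removes *one* set of effects without specifying the error distribution; see also Honoré and Powell (1994) and Chetverikov, Sørensen and Honoré (2026). Further moment conditions exist under normal errors (Honoré, 2024). With two sets of effects, one can specify the likelihood and correct the incidental parameter bias in a dense network (Fernández-Val and Weidner, 2016; Hughes, 2022). Chiang et al. (2026) obtain corrections for two-way quantile regression without censoring. We know of no distribution-free inference for the censored model with two growing sets of effects.

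The purpose of this paper is to determine how much of the linear theory survives censoring. There are three results.

1. **Exact differencing does not survive** (Theorem 1). For any linear structure of fixed effects and i.i.d. errors of unknown distribution, a nontrivial moment condition exists only if two observations have identical effects. This rules out dyadic networks of every size.

2. **Inference does survive** (Theorems 2 and 3). Under the sampling and rank conditions of Section 2, suppose that the expected number of positive flows per agent grows like any positive power of $N$. We obtain an estimator that converges at the square root of the expected number of positive flows. If its variance is nondegenerate, it is asymptotically normal without bias and has consistent standard errors.

3. **The sparsity exponent is sharp** (Theorem 4). When error distributions may differ across receivers, as Honoré allows across individuals, this rate is impossible with bounded expected degrees. Consistency is impossible when expected degrees decline polynomially, even if the number of positive flows diverges.

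Several ingredients have earlier sources. Our comparison of two senders is a smooth version of Honoré's trimming. Making a moment insensitive to a nuisance parameter to high order is the idea of Robins et al. (2008), Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024), developed for moment models by Bonhomme et al. (2026). Determinants remove effects exactly in the binary models of Davezies, D'Haultfœuille and Mugnier (2023) and Chen and Wu (2026). The proof of Theorem 1 uses the elimination argument behind the Darmois–Skitovich theorem (Kagan, Linnik and Rao, 1973), and the lower bounds follow the approach of Chamberlain (2010).

The key step here is Lemma 3. It bounds the bias of our determinant by a power of the *residual* of a preliminary equation, even when the solution of that equation is far from the true effect. This is why agents whose flows are almost always zero need not be excluded.

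Section 2 presents the model and Section 3 the impossibility result and the estimator. Section 4 analyzes the U-statistic, Section 5 gives the asymptotic theory, and Section 6 gives the lower bounds. Section 7 concludes. All proofs are in the Appendix.

**Notation**

The agents are $\mathcal N=\{1,\dots,N\}$, and different letters in a subscript denote different agents. We write $\tilde X_{ijkl}=(X_{ij}-X_{ik})-(X_{lj}-X_{lk})$. A prime is a transpose and a dot is a derivative in a scalar argument. Taylor coefficients are $g^{[r]}(a)=g^{(r)}(a)/r!$, with $g^{[r]}=0$ for $r<0$. The constants $c,C>0$ do not depend on $N$ and may change between lines. "With high probability" means with probability tending to one.

## 2. A censored model of dyadic interactions

For all $i\ne j$ we observe $X_{ij}\in\mathbb R^K$ and

$$
Y_{ij}=\max\{0,Y^*_{ij}\},\qquad Y^*_{ij}=\eta_{ij}+U_{ij},\qquad \eta_{ij}=X_{ij}'\beta+\theta_i+\xi_j. \tag{1}
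$$

Agent $i$ is described by $W_i=(A_i,B_i,\theta_i,\xi_i,F_i)$. Here $A_i$ and $B_i$ are observed attributes, and $F_i$ is an unknown distribution on $\mathbb R$. Let $\mathbf W=(W_1,\dots,W_N)$.

**Assumption 2.1.** The $W_i$ are i.i.d., $X_{ij}=f(A_i,B_j)$ and $|X_{ij}|\le\bar x$. Given $\mathbf W$, the pairs $(U_{ij},U_{ji})$, $i<j$, are independent. The conditional law of $(U_{ij},U_{ji})$ is the same function of $(W_i,W_j)$ for all $i\neq j$, and $U_{ij}$ has distribution $F_j$.

**Assumption 2.2.** For some $\rho=\rho_N\in(0,1]$, we have $\mathbb P(Y_{ij}>0\mid\mathbf W)\le\rho$ almost surely.

**Assumption 2.3.** For some $\tau\in(0,1)$,

$$
\mathbb E\big[\tilde X_{ijkl}\tilde X_{ijkl}'\,\mathbf 1\{Y_{ij},Y_{ik},Y_{lj},Y_{lk}\in[\tau,1/\tau]\}\big]\succeq\tau\rho^4 I_K .
$$

The distributions and $\beta$ may change with $N$, while $K$, $\bar x$ and $\tau$ are fixed. The joint distribution of the components of $W_i$ is otherwise free. Assumption 2.1 includes i.i.d. errors. It also allows heteroskedasticity by receiver and dependence between $U_{ij}$ and $U_{ji}$.

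For a population that does not change with $N$, take $\rho=1$. Assumption 2.2 is then empty, and Assumption 2.3 says only that $\tilde X_{ijkl}$ has a nonsingular second moment on tetrads with four positive flows. If the errors are unbounded above, this is equivalent to nonsingularity of $\mathbb E[\tilde X_{ijkl}\tilde X_{ijkl}']$, the rank condition of the linear model.

When $\rho\to0$, the assumptions require that no dyad be much more likely to be positive than the average dyad, and that a nonvanishing share of positive flows be of order one. Given the linear rank condition, they hold with logistic errors, bounded effects and a common intercept tending to $-\infty$. They fail with normal errors under the same drift, because positive flows then shrink to zero.

## 3. A pairwise differences estimator for censored outcomes

### 3.1 Removing one set of effects

Let $\phi(z)=e^{-1/z}\mathbf 1\{z>0\}$. This function is smooth and nondecreasing, and it and all its derivatives are bounded. For senders $i,l$ and a receiver $j$, put $D_{ilj}=X_{ij}-X_{lj}$ and

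$$
m_{ilj}(a,b)=\rho^{-1}\big\{\phi(Y_{lj})\,\phi(Y_{lj}+t)-\phi(Y_{ij})\,\phi(Y_{ij}-t)\big\},\qquad t=D_{ilj}'b+a. \tag{2}
$$

The factor $\rho^{-1}$ cancels from the estimator and its standard errors, so $\rho$ need not be known. The true value of $a$ is $a_{il}=\theta_i-\theta_l$. Define $I_{ij}=\rho^{-1}\mathbf 1\{Y_{ij}>0\}$ and

$$
\mu_{ilj}(a)=\mathbb E[m_{ilj}(a,\beta)\mid\mathbf W],\qquad \gamma_{ilj}=\dot\mu_{ilj}(a_{il}),
$$

$$
\bar\gamma_{il}=\mathbb E[\gamma_{ilj}\mid W_i,W_l],\qquad Q_{il}=\mathbb E[\gamma_{ilj}\gamma_{ilk}\tilde X_{ijkl}\tilde X_{ijkl}'\mid W_i,W_l].
$$

**Lemma 1.** *Under Assumptions 2.1–2.3:*

*(i) The function $m_{ilj}$ is nondecreasing in $a$. It and each of its partial derivatives are bounded by $C(I_{ij}+I_{lj})$, where $C$ depends on the order of the derivative.*

*(ii) The function $\mu_{ilj}$ is nondecreasing, it and each of its derivatives are uniformly bounded, and $\mu_{ilj}(a_{il})=0$.*

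*(iii) There is a constant $\gamma_*>0$ with $\mathbb E[Q_{il}\mathbf 1\{\bar\gamma_{il}\ge\gamma_*\}]\succeq cI_K$.*

*Proof.* See Appendix A.1.

### 3.2 The second set of effects cannot be removed exactly

Equation (2) eliminates $\xi_j$ but leaves $a_{il}$. In the linear model a second difference eliminates $a_{il}$ as well. One might hope to achieve this under censoring with a more elaborate function of a larger subnetwork.

Consider any $M$ observations

$$
Y_d=\max\{0,\ c_d+w_d'\zeta+U_d\},\qquad d=1,\dots,M.
$$

The numbers $c_d=x_d'\beta$ and the vectors $w_d$ are given, the effects $\zeta$ range over a nonempty open set, and the $U_d$ are i.i.d. with distribution $F$. Fix any distribution $F_0$ and any $s_0\in(0,1)$. Let $\mathcal F$ consist of the distributions $(1-s)F_0+sG$, where $0\le s\le s_0$ and $G$ has a smooth, compactly supported density.

**Definition 1.** A Borel function $h:[0,\infty)^M\to\mathbb R$ is a *differencing kernel* if $h(Y)$ is integrable with mean zero for every $\zeta$ and every $F\in\mathcal F$. It may depend on the $c_d$ and $w_d$. It is *trivial* if it vanishes almost everywhere for $(\delta_0+\mathrm{Lebesgue})^{\otimes M}$.

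**Theorem 1.** *A nontrivial differencing kernel exists if and only if $w_d=w_{d'}$ for some $d\ne d'$.*

*Proof.* See Appendix A.2.

In model (1), $w_{ij}$ selects sender $i$ and receiver $j$, so these vectors are all distinct. No kernel exists, whatever the network size and the covariates. The same holds for undirected networks and for panels with individual trends.

The theorem adds a third case to a comparison in Dano, Honoré and Weidner (2025). In the linear model, any nonzero vector $v$ with $\sum_dv_dw_d=0$ removes the effects. In the logit model, such a vector works if its entries lie in $\{-1,0,1\}$. In the distribution-free censored model, there must be one with a single $1$, a single $-1$ and zeros elsewhere.

### 3.3 Removing the second set of effects approximately

Set aside the last $n_0=\lceil N/\log N\rceil$ agents as $\mathcal N_0$, and let $\mathcal N_1$ contain the other $n=N-n_0$. The symbol $\operatorname{av}$ denotes an average over distinct indices in $\mathcal N_1$, all different from any indices held fixed.

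*Step 1.* Find $\tilde\beta$ and $\tilde a_{il}$, for $i<l$ in $\mathcal N_1$, such that

$$
\sum_{j\in\mathcal N_0}m_{ilj}(\tilde a_{il},\tilde\beta)=0\ \text{ for each pair},\qquad \sum_{i<l}\sum_{j\in\mathcal N_0}D_{ilj}\,m_{ilj}(\tilde a_{il},\tilde\beta)=0. \tag{3}
$$

These are the first-order conditions of a convex problem. Put $\tilde a_{li}=-\tilde a_{il}$. If there is no solution, set all these quantities to zero.

*Step 2.* Fix an integer $p\ge1$. For smooth functions $g_0,\dots,g_p$, define

$$
\mathcal D_a(g_0,\dots,g_p)=\det\begin{pmatrix}
g_0^{[0]}&g_0^{[1]}&g_0^{[2]}&\cdots&g_0^{[p]}\\
g_1^{[0]}&g_1^{[1]}&g_1^{[2]}&\cdots&g_1^{[p]}\\
0&g_2^{[0]}&g_2^{[1]}&\cdots&g_2^{[p-1]}\\
\vdots&&\ddots&\ddots&\vdots\\
0&\cdots&0&g_p^{[0]}&g_p^{[1]}
\end{pmatrix},
$$

with all entries evaluated at $a$. Rows and columns are numbered from zero, and for $s\ge1$ the $(s,k)$ entry is $g_s^{[k-s+1]}(a)$. Each term of the determinant therefore has the form

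$$
\pm\prod_{s=0}^pg_s^{[r_s]}(a),\qquad r_0+\dots+r_p=p. \tag{4}
$$

Our statistic averages this determinant over two senders and $p+1$ receivers:

$$
U_N(b)=\operatorname*{av}_{i,l,j_0,\dots,j_p}D_{ilj_0}\,\mathcal D_{\tilde a_{il}}\big(m_{ilj_0}(\cdot,b),\dots,m_{ilj_p}(\cdot,b)\big). \tag{5}
$$

The estimator $\hat\beta$ is the zero of $U_N$ closest to $\tilde\beta$, or $\tilde\beta$ if there is none. In each step, ties are broken by a fixed measurable rule based on that step's inputs.

This extends the linear estimator. Without censoring, we could use $m_{ilj}=t-(Y_{ij}-Y_{lj})$ and $p=1$. Then $\tilde a_{il}$ drops out, and (5) is proportional to the average of $\tilde X_{ijkl}(\tilde Y_{ijkl}-\tilde X_{ijkl}'b)$, the normal equation in Szini (2023).

By inclusion–exclusion over coinciding indices, the average of (4) over distinct receivers is a polynomial in sums over a single receiver. For fixed $p$, evaluating (5) takes $O(N^3)$ operations.

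## 4. U-statistics tools for the determinant kernel

In Sections 4 and 5 we maintain Assumptions 2.1–2.3 and the following condition.

**Assumption 4.1.** For a fixed $\alpha\in(0,1]$, we have $N\rho\ge N^\alpha$, and $p$ is a fixed integer with $p>1+2/\alpha$.

For $\rho=1$, the order $p=4$ suffices.

### 4.1 The mean of $U_N$

Some of the $\tilde a_{il}$ may be inconsistent. With bounded errors, for example, a sender with a low effect never has a positive flow. What holds for every pair is that $\tilde a_{il}$ nearly solves the population equation.

**Lemma 2.** *There is a constant $C_1$ such that, with $\varepsilon=C_1\log N/\sqrt{N\rho}$ and with high probability, (3) has a solution and*

$$
|\tilde\beta-\beta|\le\varepsilon,\qquad \max_{i,l}\ \operatorname*{av}_j|\mu_{ilj}(\tilde a_{il})|\le\varepsilon. \tag{6}
$$

*Proof.* See Appendix A.3.

Let $\mathcal G$ be the $\sigma$-field generated by $\mathbf W$ and the outcomes of all dyads that involve $\mathcal N_0$. Step 1 is $\mathcal G$-measurable.

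**Lemma 3.** *On the event (6), for large $N$,*

$$
\big|\mathbb E[U_N(\beta)\mid\mathcal G]\big|\le C\varepsilon^{(p+1)/2}=o\big(1/(N\sqrt\rho)\big).
$$

*Proof.* See Appendix A.4.

Two mechanisms produce this bound. If $\tilde a_{il}$ is close to $a_{il}$, the mean of the matrix in (5) is nearly singular. If it is not close, monotonicity forces the $\mu_{ilj}$ to be nearly flat on average, and the determinant gives that pair almost no weight.

### 4.2 The Hájek projections

Write $m^0_{ilj}=m_{ilj}(a_{il},\beta)$, and define

$$
Z_{ilj}=\bar\gamma_{il}^{\,p-1}\,\mathbb E[\gamma_{ilk}\tilde X_{ijkl}\mid W_i,W_l,W_j],\qquad \psi_{ij}=2\,\mathbb E[Z_{ilj}m^0_{ilj}\mid W_i,W_j,Y_{ij}].
$$

The projection can be written as a sum over directed dyads or over unordered pairs:

$$
\hat U_N=\frac1{n(n-1)}\sum_{i\ne j}\psi_{ij}=\frac1{n(n-1)}\sum_{i<j}(\psi_{ij}+\psi_{ji}),
$$

with indices in $\mathcal N_1$. The two forms suggest the matrices

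$$
\Omega_1=\rho\,\mathbb E[\psi_{ij}\psi_{ij}'],\qquad \Omega_2=\frac\rho2\,\mathbb E[(\psi_{ij}+\psi_{ji})(\psi_{ij}+\psi_{ji})'].
$$

**Lemma 4.** *We have $U_N(\beta)=\hat U_N+o_p(1/(N\sqrt\rho))$. The matrices $\Omega_1$ and $\Omega_2$ are bounded, and $\operatorname{Var}(\hat U_N)=\Omega_2/\{n(n-1)\rho\}$. If $U_{ij}$ and $U_{ji}$ are independent given $\mathbf W$, then $\Omega_1=\Omega_2$.*

*Proof.* See Appendix A.5.

## 5. Asymptotic properties of the estimator and estimation of its variance

### 5.1 Asymptotic properties

Define $\Gamma=\frac12\mathbb E[\bar\gamma_{il}^{\,p-1}Q_{il}]$. By Lemma 1, its eigenvalues are bounded away from zero and infinity.

**Proposition 1.** $\ \sup_{|b-\beta|\le3\varepsilon}\|\nabla U_N(b)-\Gamma\|\xrightarrow{p}0$.

*Proof.* See Appendix A.6.

**Theorem 2.** *Let Assumptions 2.1–2.3 and 4.1 hold.*

*(i) The estimator satisfies*

$$
\hat\beta-\beta=-\Gamma^{-1}\hat U_N+o_p\big(1/(N\sqrt\rho)\big)=O_p\big(1/(N\sqrt\rho)\big).
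$$

*(ii) If the smallest eigenvalue of $\Omega_2$ is bounded away from zero, then*

$$
N\sqrt\rho\ \Omega_2^{-1/2}\,\Gamma\,(\hat\beta-\beta)\xrightarrow{d}N(0,I_K).
$$

*(iii) The condition in (ii) holds if the population does not change with $N$, $\rho=1$, the $F_j$ have no atoms, and $U_{ij}$ and $U_{ji}$ are independent given $\mathbf W$.*

*Proof.* See Appendix A.7.

In particular, take a fixed population with bounded covariates and i.i.d. errors that are continuous and unbounded above. The linear rank condition then gives centered normal inference at rate $N$, however heavy the censoring.

### 5.2 Two estimators of the asymptotic variance

Let $\hat m_{ilj}$ and $\hat\gamma_{ilj}$ be $m_{ilj}$ and $\partial_am_{ilj}$ evaluated at $(\tilde a_{il},\hat\beta)$. Define

$$
\hat Z_{ilj}=\Big(\operatorname*{av}_k\hat\gamma_{ilk}\Big)^{p-1}\operatorname*{av}_k\hat\gamma_{ilk}\tilde X_{ijkl},\qquad \hat\psi_{ij}=2\operatorname*{av}_l\hat Z_{ilj}\hat m_{ilj},
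$$

$$
\hat\Sigma_1=\frac{\sum_{i\ne j}\hat\psi_{ij}\hat\psi_{ij}'}{n^2(n-1)^2},\qquad \hat\Sigma_2=\frac{\sum_{i<j}(\hat\psi_{ij}+\hat\psi_{ji})(\hat\psi_{ij}+\hat\psi_{ji})'}{n^2(n-1)^2}.
$$

With $\hat\Gamma=\nabla U_N(\hat\beta)$, put $\hat V_s=\hat\Gamma^{-1}\hat\Sigma_s(\hat\Gamma^{-1})'$ for $s=1,2$.

**Theorem 3.** *Under Assumptions 2.1–2.3 and 4.1,*

$$
N^2\rho\,\hat V_s-\Gamma^{-1}\Omega_s\Gamma^{-1}\xrightarrow{p}0,\qquad s=1,2.
$$

*Under the condition of Theorem 2(ii), $\hat V_2^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,I_K)$. The same then holds with $\hat V_1$ if $U_{ij}$ and $U_{ji}$ are independent given $\mathbf W$.*

*Proof.* See Appendix A.8.

The two variance estimators agree without reciprocity, as in the linear model. The second remains valid with it.

## 6. A design that shows the limits of estimation

Let $A_i$ and $B_i$ be independent Bernoulli$(1/2)$ variables, and let $X_{ij}=A_iB_j$. Put $\lambda_0=1$ and $\lambda_1=\sqrt2$. Given $\mathbf W$, the $U_{ij}$ are independent and exponential with rate $\lambda_{B_j}$. Let $\xi_j=(\log\rho)/\lambda_{B_j}$ and $|\beta|\le1$. The sender effect $\theta_i$ lies in $[-2,-1]$, and its distribution given $(A_i,B_i)$ depends only on $A_i$.

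Every member of this design satisfies Assumptions 2.1–2.3 with the same constants. Let $P_0$ be the law of the data, including all $A_i$ and $B_i$, when $\beta=0$ and $\theta_i$ is uniform. Distances below are in total variation.

**Theorem 4.** *Let $\rho=N^{-\kappa}$ with $0\le\kappa<2$.*

*(i) For some $c>0$, a member of the design with $\beta=c/(N\sqrt\rho)$ is within distance $1/2$ of $P_0$.*

*(ii) If $\kappa=1$, there are members with $N\sqrt\rho\,\beta_N\to\infty$ whose distance to $P_0$ tends to zero.*

*(iii) If $\kappa>1$, there are members with a fixed $\beta\ne0$ whose distance to $P_0$ tends to zero.*

*(iv) For every $N$, some member with $\beta\ne0$ has exactly the law $P_0$.*

*Proof.* See Appendix A.9.

Part (i) shows that the rate in Theorem 2 cannot be improved. Together with Theorem 2, parts (ii) and (iii) show that the rate $N\sqrt\rho$ is attainable throughout the model of Section 2 **if and only if $\kappa<1$**. Part (iv) shows that even infinitely many independent networks of a fixed size need not identify $\beta$.

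## 7. Conclusion and further research

Distribution-free differencing of two-way effects does not extend exactly to censored outcomes. Under random sampling, bounded covariates and a rank condition, a determinant U-statistic nevertheless recovers the optimal rate whenever expected degrees grow polynomially. With a nondegenerate variance, it also gives valid normal inference.

Three questions remain. First, Theorem 1 holds with i.i.d. errors, but Theorem 4 uses two error scales. We do not determine the best rate for $\kappa\ge1$ when all receivers share one error distribution. Second, we do not locate the threshold when degrees diverge more slowly than every power of $N$. Third, the estimator is rate optimal, but we do not claim that its variance is minimal. The choice of $\phi$ and $p$, and the finite-sample behavior of the estimator, remain to be studied.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

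Part (i) follows from $\phi(0)=0$, $\dot\phi\ge0$, $|D_{ilj}|\le2\bar x$ and the boundedness of $\phi$ and its derivatives. Since $\mathbb E[I_{ij}\mid\mathbf W]\le1$, it gives the monotonicity and the bounds in (ii).

Because $\phi$ vanishes on $(-\infty,0]$, expression (2) is unchanged if each $Y$ is replaced by $Y^*$. At $(a_{il},\beta)$ we have $t=\eta_{ij}-\eta_{lj}$. Both products in (2) then have conditional mean $\int\phi(\eta_{ij}+u)\phi(\eta_{lj}+u)\,dF_j(u)$. This proves (ii).

In the same way,

$$
\gamma_{ilj}=\rho^{-1}\int\big\{\phi(\eta_{lj}+u)\dot\phi(\eta_{ij}+u)+\phi(\eta_{ij}+u)\dot\phi(\eta_{lj}+u)\big\}\,dF_j(u). \tag{7}
$$

Let $\pi_{ij}=\rho^{-1}\mathbb P(Y_{ij}\in[\tau,1/\tau]\mid\mathbf W)\le1$. If $\eta_{lj}\le\eta_{ij}$, the second term of the integrand is at least $(\phi\dot\phi)(\eta_{lj}+u)$, so $\gamma_{ilj}\ge c\pi_{lj}$. By symmetry, $\gamma_{ilj}\ge c\pi_{ij}\pi_{lj}$ in every case.

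The four outcomes of a tetrad are independent given $\mathbf W$, so Assumption 2.3 gives $\mathbb EQ_{il}\succeq cI_K$. Since $\|Q_{il}\|\le C\bar\gamma_{il}^2$, part (iii) holds for small $\gamma_*$. ∎

### A.2 Proof of Theorem 1

Suppose that $w_d=w_{d'}$, and put $t=c_d-c_{d'}$. The function $\phi(y_{d'})\phi(y_{d'}+t)-\phi(y_d)\phi(y_d-t)$ is bounded and nontrivial. It has mean zero by the calculation in A.1.

Now suppose that the $w_d$ are distinct, and let $h$ be a differencing kernel. Its mean under $(1-s)F_0+sG$ is a polynomial in $s$ with finite coefficients, and it vanishes on $[0,s_0]$. Setting $s=1$ shows that $h(Y)$ is integrable with mean zero under every $G$ with a smooth, compactly supported density.

Restrict $\zeta$ to a short segment $\zeta_0+t\zeta_1$, $|t|<1$, chosen so that the numbers $v_d=w_d'\zeta_1$ are distinct. After absorbing $w_d'\zeta_0$ into $c_d$, the index of observation $d$ is $\eta_d=c_d+tv_d$.

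*Separating orders.* For $S\subseteq\{1,\dots,M\}$ and $z\in\mathbb R^M$, let

$$
h_S(z_S)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,h(z_R^+,0_{R^c}),
$$

where $z^+$ is the coordinatewise positive part. Then $h(z^+)=\sum_Sh_S(z_S)$, and $h_S$ vanishes unless all its arguments are positive. Each $h_S$ is locally integrable, as is seen by taking a density that is positive on a long interval.

Take $G=sG_1+(1-s)G_0$, where $G_1$ has density $g$ and $G_0$ lies so far to the left that its draws are always censored. The mean of $h_S$ is then proportional to $s^{|S|}$. Comparing powers of $s$ gives $h_\emptyset=0$ and, for each $r\ge1$,

$$
\sum_{|S|=r}\int h_S(\eta_S+u)\prod_{d\in S}g(u_d)\,du=0. \tag{8}
$$

By homogeneity, (8) holds for all nonnegative $g\in C_c^\infty(\mathbb R)$.

*Separating observations.* Let $\chi\ge0$ be a mollifier and $x\in\mathbb R^r$. Insert $g=\sum_{k=1}^rs_k\chi(\cdot-x_k)$ with $s_k\ge0$ in (8), and take the coefficient of $s_1\cdots s_r$. This gives

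$$
\sum_\sigma H_\sigma(x+tv_\sigma)=0\qquad(x\in\mathbb R^r,\ |t|<1). \tag{9}
$$

Here $\sigma$ runs over ordered $r$-tuples of distinct observations, and $v_\sigma=(v_{\sigma_1},\dots,v_{\sigma_r})$. The function $H_\sigma(x)$ is the integral of $h_{\{\sigma_1,\dots,\sigma_r\}}$, evaluated at $z_{\sigma_k}=c_{\sigma_k}+x_k+u_k$, against $\prod_k\chi(u_k)$. It is smooth and supported in a translate of the positive orthant.

Fix $\sigma$ and apply $\prod_{\sigma'\ne\sigma}(\partial_t-v_{\sigma'}\cdot\nabla)$ to (9). This annihilates every other term and leaves

$$
\prod_{\sigma'\ne\sigma}\big((v_\sigma-v_{\sigma'})\cdot\nabla\big)H_\sigma=0.
$$

All these directions are nonzero. An orthant contains no line, so a smooth function supported in one must vanish if it is constant along a nonzero direction. Removing the derivatives one at a time gives $H_\sigma=0$.

Letting $\chi$ approach a point mass gives $h_S=0$ almost everywhere, for every $S$. Hence $h$ is trivial. ∎

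### A.3 Proof of Lemma 2

Let $e=C_0\log N/\sqrt{N\rho}$, which tends to zero. For large $C_0$, Bernstein's inequality gives the following fact.

**(B)** Consider an average of at least $n_0$ conditionally independent variables, each bounded by $C/\rho$ and with conditional second moment at most $C/\rho$. It is within $e$ of its conditional mean, except with probability $O(N^{-4})$. With high probability this holds for $O(N^3)$ such averages simultaneously.

Let $S_{il}(a,b)$ be a function with gradient

$$
n_0^{-1}\sum_{j\in\mathcal N_0}(1,D_{ilj}')'\,m_{ilj}(a,b).
$$

It is convex, because $m_{ilj}$ is a nondecreasing function of $D_{ilj}'b+a$. Also, $m_{ilj}\ge0$ for large $a$ and $m_{ilj}\le0$ for very negative $a$. So $P_{il}(b)=\min_aS_{il}(a,b)$ is attained, and $P_{il}$ is convex. Solving (3) amounts to minimizing $\sum_{i<l}P_{il}$ and taking the corresponding minimizers in $a$.

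Apply (B) given $(W_i,W_l)$. With high probability, for all pairs:

- the gradient of $S_{il}$ at $(a_{il},\beta)$ is $O(e)$;
- its Hessian there is within $O(e)$ of $H_{il}=\mathbb E[\gamma_{ilj}(1,D_{ilj}')'(1,D_{ilj}')\mid W_i,W_l]$;
- its second and third derivatives are bounded everywhere by $C$.

Let $|v|=Le$, where $L\ge1$ is a constant chosen below. The constants $c$ and $C$ in this argument do not depend on $L$.

*A bound for every pair.* Let $a^*$ minimize $S_{il}(\cdot,\beta)$. The differences $m_{ilj}(a^*,\beta)-m^0_{ilj}$ have the same sign for all $j$. Their average absolute value over $\mathcal N_0$ therefore equals $|\partial_aS_{il}(a_{il},\beta)|\le Ce$. It follows that $|\nabla_bS_{il}(a^*,\beta)|\le Ce$, and convexity gives

$$
P_{il}(\beta+v)-P_{il}(\beta)\ge-CLe^2.
$$

*Pairs with $\bar\gamma_{il}\ge\gamma_*$.* For large $N$, the function $u\mapsto\partial_aS_{il}(a_{il}+u,\beta+v)$ changes sign on $|u|\le CLe$. The minimizer in $u$ thus lies in that interval. Moreover,

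$$
\min_u\ (u,v')H_{il}(u,v')'=\frac{v'Q_{il}v}{2\bar\gamma_{il}}\ge c\,v'Q_{il}v.
$$

A second-order expansion, together with $P_{il}(\beta)\le S_{il}(a_{il},\beta)$, gives

$$
P_{il}(\beta+v)-P_{il}(\beta)\ge c\,v'Q_{il}v-CLe^2-o(e^2).
$$

The average of $Q_{il}\mathbf 1\{\bar\gamma_{il}\ge\gamma_*\}$ is a U-statistic with a bounded kernel. By Lemma 1(iii), it exceeds $cI_K$ with high probability. The average increment of the $P_{il}$ on the sphere $|v|=Le$ is therefore at least $(cL^2-CL-o(1))e^2$, which is positive for large $L$. By convexity a minimizer exists, and every minimizer satisfies $|\tilde\beta-\beta|\le Le$.

*The residuals.* Now fix $L$. Since $\partial_aS_{il}(\tilde a_{il},\tilde\beta)=0$, we have $|\partial_aS_{il}(\tilde a_{il},\beta)|\le Ce$.

The functions $\partial_aS_{il}(\cdot,\beta)$ and $\operatorname{av}_j\mu_{ilj}$ are nondecreasing. Given $(W_i,W_l)$ they have the same mean, which is bounded and continuous. Choose $O(1/e)$ points, including $\pm\infty$, between which this mean increases by at most $e$. Applying (B) at these points and using monotonicity shows that the two functions differ by at most $4e$ everywhere, for all pairs.

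Hence $|\operatorname{av}_j\mu_{ilj}(\tilde a_{il})|\le Ce$. The terms of this average have the same sign, because every $\mu_{ilj}$ is nondecreasing and vanishes at $a_{il}$. This proves (6). ∎

### A.4 Proof of Lemma 3

Given $\mathcal G$, the rows of the determinant in (5) are independent, because they involve different unordered pairs of agents. By multilinearity,

$$
\mathbb E[U_N(\beta)\mid\mathcal G]=\operatorname{av}\ D_{ilj_0}\,\mathcal D_{\tilde a_{il}}(\mu_{ilj_0},\dots,\mu_{ilj_p}).
$$

Put $\delta=a_{il}-\tilde a_{il}$. Call the pair *near* if $|\delta|\le\sqrt\varepsilon$, and *far* otherwise. Take $N$ large enough that $\varepsilon\le1$.

*Near pairs.* Add $\delta^k$ times column $k$ to column $0$, for $k=1,\dots,p$. The entry of column $0$ in row $0$ becomes $\sum_{r\le p}\mu_{ilj_0}^{[r]}(\tilde a_{il})\delta^r$. In row $s\ge1$ it becomes

$$
\delta^{s-1}\sum_{r=0}^{p-s+1}\mu_{ilj_s}^{[r]}(\tilde a_{il})\,\delta^r.
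$$

Every $\mu_{ilj}$ vanishes at $\tilde a_{il}+\delta$, so Taylor's theorem shows that all these entries are $O(|\delta|^{p+1})$. The other columns are bounded. The determinant is therefore $O(\varepsilon^{(p+1)/2})$.

*Far pairs.* We claim that

$$
\operatorname*{av}_j|\mu_{ilj}^{[r]}(a)|\le C\varepsilon^{1-r/2}\qquad\text{for }a\in\{\tilde a_{il},a_{il}\}\text{ and }0\le r\le p. \tag{10}
$$

For $r=0$ this follows from (6). For $r\ge2$ it follows from boundedness.

For $r=1$, let $a^\circ$ be the point between $\tilde a_{il}$ and $a_{il}$ at distance $\sqrt\varepsilon$ from $a$. Monotonicity gives $|\mu_{ilj}(a^\circ)-\mu_{ilj}(a)|\le|\mu_{ilj}(\tilde a_{il})|$. By Taylor's theorem,

$$
|\dot\mu_{ilj}(a)|\le\varepsilon^{-1/2}|\mu_{ilj}(\tilde a_{il})|+C\sqrt\varepsilon.
$$

Averaging over $j$ proves (10).

An average over distinct indices of a product of nonnegative factors is at most $C$ times the product of their averages. By (4) and (10), each term of the determinant thus has average $O(\varepsilon^{p+1-p/2})$, which is smaller than the bound for near pairs.

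Finally,

$$
N\sqrt\rho\ \varepsilon^{(p+1)/2}\le C(\log N)^{(p+1)/2}\,N^{1/2}(N\rho)^{-(p-1)/4}\to0,
$$

because $\alpha(p-1)>2$. ∎

### A.5 Proof of Lemma 4

We condition on $\mathcal G$ and work on the event (6).

*Hoeffding decomposition.* The function $m_{ilj}(\cdot,\beta)$ is the sum of $\mu_{ilj}$, a centered function of $Y_{ij}$, and a centered function of $Y_{lj}$. The two centered parts and their derivatives are bounded by $C(1+I_{ij})$ and $C(1+I_{lj})$. Their conditional second moments are therefore $O(1/\rho)$.

Expand (5) by multilinearity as $U_N(\beta)=\sum_{q=0}^{p+1}T_q$, where $T_q$ collects the products with $q$ centered factors. Such a product involves $q$ distinct unordered pairs, which cover $v\in\{q+1,q+2\}$ agents. Its conditional $L^2$ norm is $O(\rho^{-q/2})$.

Products that involve different sets of unordered pairs are orthogonal. There are $O(n^v)$ sets covering $v$ agents, and each occurs in a fraction $O(n^{-v})$ of the tuples in (5). Hence, for $q\ge1$,

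$$
\mathbb E[|T_q|^2\mid\mathcal G]\le C\sum_{v=q+1}^{q+2}n^v\,n^{-2v}\rho^{-q}\le\frac C{n(n\rho)^q}. \tag{11}
$$

The terms with $q\ge2$ are $o_p(1/(N\sqrt\rho))$. By Lemma 3, so is $T_0$.

*The linear term.* We have

$$
T_1=\operatorname*{av}_{i,l,j}L_{ilj}^{\tilde a_{il}}\big(m_{ilj}(\cdot,\beta)-\mu_{ilj}\big),\qquad
L^a_{ilj}(g)=\sum_{s=0}^p\operatorname{av}\ D_{ilj_0}\,\mathcal D_a(\mu_{ilj_0},\dots,g,\dots,\mu_{ilj_p}).
$$

In the $s$th summand, $g$ occupies position $s$, we set $j_s=j$, and the average is over the other $p$ receivers.

Write $\|g\|=\max_{r\le p+1}\sup|g^{(r)}|$. We claim that there is a $\mathcal G$-measurable $\delta_N=o_p(1)$ such that

$$
\big|L_{ilj}^{\tilde a_{il}}(g)-Z_{ilj}\,g(a_{il})\big|\le\delta_N\|g\|\qquad\text{for all }i,l,j\text{ and }g. \tag{12}
$$

First replace $\tilde a_{il}$ by $a_{il}$. For a near pair this costs $C\sqrt\varepsilon\|g\|$, by smoothness. For a far pair, each term has $p$ factors $\mu^{[r]}$ of total order at most $p$. By (10), both values of $L$ are then at most $C\varepsilon^{p/2}\|g\|$.

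At $a=a_{il}$, all the $\mu^{[0]}$ vanish, and there are three cases.

- If $s\ge2$, column $0$ is zero and the determinant vanishes.
- If $s=0$, the matrix is triangular, with determinant $g(a_{il})\prod_{k\ge1}\gamma_{ilj_k}$.
- If $s=1$, it is triangular after exchanging its first two rows, with determinant $-g(a_{il})\prod_{k\ne1}\gamma_{ilj_k}$.

Therefore

$$
L_{ilj}^{a_{il}}(g)=g(a_{il})\operatorname*{av}_{k_1,\dots,k_p}(D_{ilj}-D_{ilk_1})\,\gamma_{ilk_1}\cdots\gamma_{ilk_p}.
$$

Up to $O(1/n)$, this average is a product of $p$ single averages. Since $D_{ilj}-D_{ilk}=\tilde X_{ijkl}$, fact (B) shows that it equals $Z_{ilj}+o_p(1)$ uniformly. This proves (12).

Apply (12) to the two centered parts of $m_{ilj}$. The difference $T_1-\operatorname{av}Z_{ilj}m^0_{ilj}$ is an average over $(i,j)$ of conditionally centered functions of $Y_{ij}$, each bounded by $C\delta_N(1+I_{ij})$. Its conditional variance is $O(\delta_N^2/(N^2\rho))$, so it is negligible.

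*Averaging over the second sender.* Put

$$
g_{ilj}(y)=\rho^{-1}\phi(y)\phi(y-\eta_{ij}+\eta_{lj}),\qquad \bar g_{ilj}=\mathbb E[g_{ilj}(Y_{ij})\mid\mathbf W].
$$

Then $m^0_{ilj}=g_{lij}(Y_{lj})-g_{ilj}(Y_{ij})$, $\bar g_{ilj}=\bar g_{lij}$ and $Z_{lij}=-Z_{ilj}$. With $R_{ilj}=-2Z_{ilj}\{g_{ilj}(Y_{ij})-\bar g_{ilj}\}$, it follows that

$$
\operatorname*{av}_{i,l,j}Z_{ilj}m^0_{ilj}=\operatorname*{av}_{i,j}\operatorname*{av}_lR_{ilj},\qquad \psi_{ij}=\mathbb E[R_{ilj}\mid W_i,W_j,Y_{ij}]. \tag{13}
$$

Given $(W_i,W_j,Y_{ij})$, the $R_{ilj}$ are i.i.d. over $l$. So $\operatorname{av}_lR_{ilj}-\psi_{ij}$ has unconditional second moment $O(1/(n\rho))$. Given $\mathbf W$, these differences are centered and independent across unordered pairs. Their average has variance $O(1/(n^3\rho))$. This proves the expansion.

Finally, (13) gives

$$
\mathbb E[\psi_{ij}\mid\mathbf W]=0,\qquad |\psi_{ij}|\le C(1+I_{ij}). \tag{14}
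$$

The statements about $\Omega_1$, $\Omega_2$ and the variance follow from (14) and conditional independence. ∎

### A.6 Proof of Proposition 1

Uniformly in $b$, the second derivatives of $U_N$ are bounded by $C\operatorname{av}\prod_s(I_{ij_s}+I_{lj_s})$. This quantity has bounded expectation, so it suffices to consider $b=\beta$.

Differentiating (5) replaces one function $m_{ilj_s}$ at a time by $\partial_am_{ilj_s}$ and multiplies the term by $D_{ilj_s}'$. The argument for (11) applies unchanged and shows that $\nabla U_N(\beta)$ is within $o_p(1)$ of its mean given $\mathcal G$. By (12), that mean is

$$
\operatorname*{av}_{i,l,j}L_{ilj}^{\tilde a_{il}}(\dot\mu_{ilj})D_{ilj}'=\operatorname*{av}_{i,l,j}Z_{ilj}\gamma_{ilj}D_{ilj}'+o_p(1).
$$

The last average is a U-statistic in $\mathbf W$ with a bounded kernel. Its expectation is

$$
\mathbb E[Z_{ilj}\gamma_{ilj}D_{ilj}']=\mathbb E[\bar\gamma_{il}^{\,p-1}\gamma_{ilj}\gamma_{ilk}\tilde X_{ijkl}D_{ilj}']=\Gamma, \tag{15}
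$$

where the last equality follows by exchanging $j$ and $k$. ∎

### A.7 Proof of Theorem 2

(i) By Lemma 4, $U_N(\beta)=O_p(1/(N\sqrt\rho))=o_p(\varepsilon)$. By Proposition 1, the map $b\mapsto b-\Gamma^{-1}U_N(b)$ is, with high probability, a contraction of the ball $|b-\beta|\le3\varepsilon$ into itself.

So $U_N$ has exactly one zero in that ball, at distance $O_p(1/(N\sqrt\rho))$ from $\beta$. Since $|\tilde\beta-\beta|\le\varepsilon$, this is the zero closest to $\tilde\beta$. Integrating $\nabla U_N$ from $\beta$ to $\hat\beta$ and applying Lemma 4 gives the expansion.

(ii) Given $\mathbf W$, the vector $N\sqrt\rho\,\hat U_N$ is a sum of independent centered terms indexed by unordered pairs. By (14), each term is bounded by $C/(N\sqrt\rho)\to0$.

Up to a factor tending to one, the conditional variance is a U-statistic in $\mathbf W$ with a bounded kernel and mean $\Omega_2$. It therefore equals $\Omega_2+o_p(1)$. The Berry–Esseen theorem, applied conditionally to each linear combination, gives the result.

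(iii) By (13), $\psi_{ij}=\Psi(Y_{ij}^*)$ for a smooth function $\Psi$ that depends on $(W_i,W_j)$. Equation (7) gives $\mathbb E[\dot g_{ilj}(Y^*_{ij})\mid\mathbf W]=\gamma_{ilj}$. Using (15) and the antisymmetry of $Z_{ilj}$ in $(i,l)$,

$$
\Gamma=2\,\mathbb E[Z_{ilj}\gamma_{ilj}X_{ij}']=-\mathbb E[\dot\Psi(Y_{ij}^*)X_{ij}'].
$$

Suppose that $v'\Omega_1v=0$. Then, almost surely, $v'\Psi$ vanishes on the conditional support of $Y_{ij}^*$. That support has no isolated points, so $v'\dot\Psi$ also vanishes on it. Hence $v'\Gamma=0$, which forces $v=0$. Thus $\Omega_2=\Omega_1$ is positive definite, and it does not depend on $N$. ∎

### A.8 Proof of Theorem 3

By (B), all row and column averages of the $I_{ij}$ are bounded by a constant with high probability. Replacing $\hat\beta$ by $\beta$ therefore changes $\hat Z_{ilj}$ by $o_p(1)$, uniformly.

Applying (B) given $\mathcal G$, we may next replace $\partial_am_{ilk}(\tilde a_{il},\beta)$ by $\dot\mu_{ilk}(\tilde a_{il})$. Moreover, $\operatorname{av}_k|\dot\mu_{ilk}(\tilde a_{il})-\gamma_{ilk}|\le C\sqrt\varepsilon$, by smoothness for near pairs and by (10) for far pairs. One more use of (B) gives

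$$
\max_{i,l,j}|\hat Z_{ilj}-Z_{ilj}|=o_p(1).
$$

For far pairs, (10) and (B) also give $Z_{ilj}=o_p(1)$ uniformly. For near pairs, $|\hat m_{ilj}-m^0_{ilj}|\le o_p(1)(I_{ij}+I_{lj})$ uniformly. Hence

$$
\Big|\hat\psi_{ij}-2\operatorname*{av}_lZ_{ilj}m^0_{ilj}\Big|\le o_p(1)(1+I_{ij}),
$$

uniformly in $(i,j)$, while $\rho\operatorname{av}(1+I_{ij})^2=O_p(1)$.

Given $(W_i,W_j,Y_{ij})$, the variables $2Z_{ilj}m^0_{ilj}$ are i.i.d. over $l$ with mean $\psi_{ij}$. Their unconditional second moment is $O(1/\rho)$. Combining these facts,

$$
\rho\operatorname*{av}_{i,j}|\hat\psi_{ij}-\psi_{ij}|^2\xrightarrow{p}0.
$$

By the Cauchy–Schwarz inequality, we may replace $\hat\psi$ by $\psi$ in $N^2\rho\,\hat\Sigma_s$. By (14), the resulting matrix has variance $O(1/(N^2\rho))$ given $\mathbf W$. Up to a factor tending to one, its conditional mean is a bounded U-statistic with expectation $\Omega_s$.

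Thus $N^2\rho\,\hat\Sigma_s-\Omega_s\xrightarrow{p}0$, and Proposition 1 gives $\hat\Gamma-\Gamma\xrightarrow{p}0$. The studentized limits follow from Theorem 2 and Lemma 4, by passing to subsequences along which $\Gamma$ and $\Omega_2$ converge. ∎

### A.9 Proof of Theorem 4

In this design $\eta_{ij}\le0$, so

$$
P_{ij}:=\mathbb P(Y_{ij}>0\mid\mathbf W)=\rho\exp\{\lambda_{B_j}(A_iB_j\beta+\theta_i)\}\in[c\rho,\rho].
$$

Given that it is positive, $Y_{ij}$ is exponential with rate $\lambda_{B_j}$. Together with $\mathbb E\tilde X_{ijkl}^2=1/4$, this verifies Assumptions 2.1–2.3. It also shows that only the pattern of positive flows is informative.

We condition on all $A_i$ and $B_i$. The rows of the pattern are then independent. In every alternative below, $\theta_i$ remains uniform when $A_i=0$, so only rows with $A_i=1$ change their law. Integrals in $\theta$ are over $[-2,-1]$.

**Part (i).** Keep $\theta_i$ uniform. Given $\mathbf W$, the Kullback–Leibler divergence between the laws of a link indicator at $\beta=b$ and at $\beta=0$ is at most $C\rho b^2$. Sum over dyads and apply Pinsker's inequality.

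**Parts (iii) and (iv).** Fix an integer $R$. We seek a density $f_b$ for $\theta_i$ given $A_i=1$ such that

$$
e^{\sqrt2k_1b}\int e^{(k_0+\sqrt2k_1)\theta}f_b(\theta)\,d\theta=\int e^{(k_0+\sqrt2k_1)\theta}\,d\theta \tag{16}
$$

for all nonnegative integers with $k_0+k_1\le R$.

The exponents $k_0+\sqrt2k_1$ are distinct, so the Gram matrix of these exponentials is invertible. Thus (16) has a solution equal to $1$ plus a linear combination of them, with coefficients $O(b)$. It is positive for a small fixed $b\ne0$ that depends only on $R$. The equation with $k_0=k_1=0$ shows that it integrates to one.

Compare $P_0$ with the member $(b,f_b)$. By (16), $\mathbb E\prod_{j\in T}P_{ij}$ is the same under both whenever $|T|\le R$. The probability that row $i$ is positive exactly on the set $S$ is

$$
\sum_{T\supseteq S}(-1)^{|T\setminus S|}\,\mathbb E\prod_{j\in T}P_{ij}.
$$

Taking $R=N-1$ proves (iv).

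In general, summing over $S$ and over rows bounds the total variation distance by

$$
N\sum_{k>R}\frac{(2N\rho)^k}{k!}.
$$

For $\kappa>1$ this is $O(N^{1-(\kappa-1)(R+1)})$. It tends to zero for a large fixed $R$, which proves (iii).

**Part (ii).** Now $\rho=1/N$. For a bounded function $\omega$ with $\int\omega=0$, consider the member with $\beta=b$ and density $1+b\,\omega(\theta)$ given $A_i=1$.

The numbers $k=(k_0,k_1)$ of positive flows to the two types of receivers are sufficient for a row. Let $p_{N,b}(k)$ be their law when $A_i=1$, which is a mixture of products of two binomial laws. We may assume that the shares of the two types are within $N^{-1/3}$ of $1/2$, since this holds with high probability.

Write $|k|=k_0+k_1$. The inequalities $(m/\mathrm e)^r\le m!/(m-r)!\le m^r$ give, for feasible $k$, small $b$ and large $N$,

$$
p_{N,0}(k)\ge\frac{c^{|k|+1}}{k_0!\,k_1!},\qquad |\partial_bp_{N,b}(k)|\le\frac{C^{|k|+1}}{k_0!\,k_1!}. \tag{17}
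$$

Let $\Pi_b(k\mid\theta)$ be the product of the Poisson laws with means $e^\theta/2$ and $e^{\sqrt2(\theta+b)}/2$. Define $\bar p(k)=\int\Pi_0(k\mid\theta)\,d\theta$ and

$$
\ell(k)=\frac{\int\partial_b\Pi_b(k\mid\theta)|_{b=0}\,d\theta}{\bar p(k)},\qquad (\mathcal T\omega)(k)=\frac{\int\Pi_0(k\mid\theta)\,\omega(\theta)\,d\theta}{\bar p(k)}.
$$

By the Poisson limit of the binomial law, (17) and dominated convergence,

$$
b^{-2}\chi^2(p_{N,b},p_{N,0})\to J(\omega):=\|\ell+\mathcal T\omega\|^2_{L^2(\bar p)}\qquad\text{as }N\to\infty,\ b\to0,
$$

uniformly over the rows and the permitted shares.

We show that $\inf_\omega J(\omega)=0$. Suppose that $u\in L^2(\bar p)$ is orthogonal to $\mathcal T\omega$ for every bounded $\omega$, centered or not. Then, for almost every $\theta\in[-2,-1]$,

$$
\sum_k\frac{u(k)\,2^{-|k|}}{k_0!\,k_1!}\,e^{(k_0+\sqrt2k_1)\theta}=0.
$$

The law $\bar p$ obeys the lower bound in (17). By the Cauchy–Schwarz inequality, the series therefore defines an entire function of $\theta$, which must vanish identically. Its exponents are distinct, and only finitely many lie below any bound. Letting $\theta\to-\infty$ shows that the coefficients vanish one after another. Hence $u=0$, and the range of $\mathcal T$ is dense.

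The function $\ell$ has mean zero under $\bar p$. Also, $\mathcal T1=1$, and $\mathcal T\omega$ has mean $\int\omega$. Centering $\omega$ therefore cannot increase $\|\ell+\mathcal T\omega\|$. So the infimum over centered $\omega$ is zero.

Given $L\ge1$, choose $\omega$ with $J(\omega)\le L^{-3}$, and take $b=L/\sqrt N$. By independence of the rows, the conditional $\chi^2$ divergence for the whole network has limit superior at most $\exp(1/L)-1$. Letting $L$ tend to infinity slowly enough gives $\sqrt N\beta_N\to\infty$ and a total variation distance tending to zero. Since $N\sqrt\rho=\sqrt N$, this proves (ii). ∎
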